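\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\LSA}{\mathsf{LSA}}
\newcommand{\LTB}{\mathsf{LTB}}
\newcommand{\ATT}{\mathsf{ATT}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\sfmx}{\mathsf{sfmx}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{In-Context Learning of Deep Transformers with a Shared Signal:\\ The Exact Benefit of the MLP Component}
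\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much linear multi-layer perceptron (MLP) layers lower the optimal \emph{in-context learning} (ICL) risk for linear regression when the task prior has mean $\beta^*$. For $M$ examples with feature covariance $H$, Zhang, Wu and Bartlett showed that the gain is at least $2\|\beta^*\|_H^2/(3(M+1))$ for one layer with one linear attention head. We prove an identity at every depth $L$, with width and number of heads unrestricted. For noiseless labels it states that the gain equals
\[
\|\beta^*\|_H^2\Big/\binom{k+Mr/2}{k},\qquad k=\frac{3^L-1}{2},\quad r=\rank(H).
\]
For noisy labels the gain lies between this value and the same expression with $r+1$ in place of $r$. We also find the best constant for one layer with one head, and we show that the depth needed to replace the MLP is doubly logarithmic in the signal over a wide range. Finally, a gap remains for one attention layer with any non-linearity and any number of heads, while two softmax layers with enough heads close it.
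\end{abstract}

\section{Introduction}
A pre-trained Transformer \citep{vaswani} can often handle a new task after reading a few labeled examples, with all of its weights frozen \citep{brown}. Linear regression has become the standard test case for this ability, called \emph{in-context learning} (ICL) \citep{garg}. When the regression vector has a centered Gaussian prior, the best single layer of \emph{linear self-attention} (LSA) takes one step of preconditioned gradient descent (GD) from the origin \citep{oswald,ahn,mahankali,zfb}.

\citet{zwb} gave the prior a mean $\beta^*$, which models a signal common to all tasks. They compared LSA with a \emph{linear Transformer block} (LTB), in which a linear MLP follows the attention. For $M$ examples with feature covariance $H$, their first main theorem gives
\begin{equation}\label{eq:zwb}
\inf_{\LSA}\risk-\inf_{\LTB}\risk\ \ge\ \frac{2B}{3(M+1)},\qquad B:=\|\beta^*\|_H^2,
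\end{equation}
where $\risk$ is the ICL risk. This is a lower bound for one layer, one head and linear attention. It does not say whether more layers, more heads or a softmax could do the work of the MLP.

\paragraph{Our contributions.}
We answer these questions under the same data model. Let $r=\rank(H)$.
\begin{itemize}
\item For linear attention of depth $L$, with width and heads unrestricted, we show that the gap \emph{equals} $\lambda_kB$. Here $k=(3^L-1)/2$, and $\lambda_k$ is the value of an extremal problem for polynomials. We evaluate $\lambda_k$ in closed form for noiseless labels, and within a factor $(1+1/r)^k$ in general. In particular, no finite depth closes the gap (Theorem~\ref{thm:main}).
\item In the setting of \eqref{eq:zwb}, we raise the bound to $B/(M+1)$ and show that this constant is the best possible (Theorem~\ref{thm:one}).
\item Over a wide range of parameters, LSA needs depth $\log_3(\log(B/\epsilon)/\log M)+O(1)$ to reach an excess risk $\epsilon$ that one LTB already reaches. The lower bound allows any width and any number of heads. The upper bound uses one head and no extra coordinates (Corollary~\ref{cor:depth}).
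\item One layer with an arbitrary attention non-linearity has a gap $\Omega(B/(Mr))$, however many heads it has. For softmax this order is exact, and the gap is zero from depth two onward (Theorems~\ref{thm:nonlinear} and~\ref{thm:softmax}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the models. Section~\ref{sec:gap} computes the gap for linear attention, and Section~\ref{sec:depth} converts it into a cost in depth. Section~\ref{sec:nonlinear} treats non-linear attention, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\paragraph{Notation.}
We write $\|v\|_H^2=v^\top Hv$, $H^+$ for the pseudo-inverse, and $e_j$ for the $j$-th standard basis vector. For integers $n,k\ge1$, let
\[
K(n,k):=\binom{k+n/2}{k}=\prod_{j=1}^k\Big(1+\frac{n}{2j}\Big).
\]
The Laguerre polynomial $\mathsf L_k^{(\alpha)}$ is the orthogonal polynomial of degree $k$ for the weight $u^\alpha e^{-u}$ on $(0,\infty)$.

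\section{Related Works}\label{sec:related}

\paragraph{ICL with a shared signal.}
The closest work is \citet{zwb}. Besides \eqref{eq:zwb}, they proved that the best LTB takes one GD step from $\beta^*$, and they asked about the effect of non-linearities. \citet{xie} studied one LSA layer with several heads and noiseless isotropic data. They proved that more than $d+1$ heads do not help, and observed in experiments a remaining gap roughly proportional to $\|\beta^*\|^2$. Theorem~\ref{thm:main} shows that the proportionality is exact, and that it holds at every depth and noise level.

\paragraph{Depth in linear Transformers.}
\citet{gatmiry} obtained worst-case depth lower bounds by rescaling a prompt and using the polynomial degree of the network. The degree bound $3^L$, together with exact constructions of polynomial maps, appears in \citetext{\citealp{lie}}. We use this circle of ideas in Lemma~\ref{lem:poly} and claim no novelty for it. \citet{fu} and \citet{giannou} showed that Transformers can run Newton's iteration for an inverse. Our construction in Section~\ref{sec:depth} uses the classical third-order form of that iteration. These regression results concern the cost of inverting a covariance. The obstruction studied here is present even when the task is known in advance.

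\paragraph{Replacing MLP layers by attention.}
\citet{huben} implemented MLP layers by attention heads, using a bias token and masks under which a token attends to itself. \citet{hu} proved universal approximation for two softmax layers combined with additional linear transformations. Our attention-only models have none of these devices. We do use the known fact that two softmax heads of opposite sign approximate a centered linear head \citep[see][]{he}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model input.}
A prompt consists of $M\ge1$ examples $z_i=(x_i^\top,y_i)^\top\in\R^{d+1}$ and a query $x\in\R^d$ with unseen label $y$. Let $X\in\R^{M\times d}$ have rows $x_i^\top$, and put
\[
Z=(z_1,\dots,z_M),\qquad G=\frac1MZZ^\top,\qquad E=\big(Z,\ (x^\top,0)^\top\big)\in\R^{(d+1)\times(M+1)}.
\]

\paragraph{Models with and without MLP layers.}
Fix a measurable map $\phi:\R^M\to\R^M$, a depth $L$, a width $D\ge d+1$ and a number of heads $h\ge1$. Let $\iota:\R^{d+1}\to\R^D$ append zeros. The states $s_1,\dots,s_{M+1}$ start as the columns of $\iota E$. An attention layer updates them simultaneously by
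\begin{equation}\label{eq:layer}
s_i\ \mapsto\ s_i+\sum_{a=1}^hP_aC\,\phi(C^\top Q_as_i),\qquad C=(s_1,\dots,s_M),
\end{equation}
with arbitrary $P_a,Q_a\in\R^{D\times D}$. Only the $M$ examples act as keys and values. A linear MLP layer is a map $s_i\mapsto Ws_i$ with arbitrary $W\in\R^{D\times D}$.

An \emph{attention-only model} applies $L$ attention layers. A \emph{Transformer} applies a linear MLP layer after each of them. Every layer has its own weights. In both cases the prediction $f(E)$ is coordinate $d+1$ of the final $s_{M+1}$. For linear attention, $\phi(v)=v/M$, we call these LSA models and LTB models. The size $(L,D,h)=(1,d+1,1)$ gives the two classes of \citet{zwb}.

\paragraph{Regression tasks.}
The following assumption is in force throughout.
\begin{assumption}[Data distribution]\label{ass:data}
The variables $\widetilde\beta\sim\cN(\beta^*,\Psi)$, $x,x_1,\dots,x_M\sim\cN(0,H)$ and $\varepsilon,\varepsilon_1,\dots,\varepsilon_M\sim\cN(0,\sigma^2)$ are independent, and
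\[
y_i=\widetilde\beta^\top x_i+\varepsilon_i,\qquad y=\widetilde\beta^\top x+\varepsilon .
\]
Here $\sigma\ge0$, and $\Psi$ and $H\ne0$ are positive semi-definite.
\end{assumption}
Recall that $B=\|\beta^*\|_H^2$ and $r=\rank(H)$. Let $\bar r=r+1$ if $\sigma>0$ and $\bar r=r$ if $\sigma=0$. Given $\widetilde\beta$, the $z_i$ are independent centered Gaussian vectors whose common covariance has rank $\bar r$.

\paragraph{ICL risk.}
Let $\risk(f)=\E(f(E)-y)^2$. Its infima over attention-only models and over Transformers of a given size are $\risk^\phi_\ATT(L,D,h)$ and $\risk^\phi_\TF(L,D,h)$. For linear attention we write $\risk_\LSA$ and $\risk_\LTB$. When $D$ and $h$ are omitted, the infimum is taken over them as well. Finally, $\risk^*:=\risk_\LTB(1,d+1,1)$ is the best risk of a single block.

\section{Benefits of the MLP Component at Every Depth}\label{sec:gap}

The gap depends on how small a polynomial in $G$ can be on typical prompts if it equals one on the zero prompt. Define
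\begin{equation}\label{eq:lambda}
\lambda_k:=\min\big\{\E\,q(G)^2:\ q\text{ is a polynomial in the entries of }G,\ \deg q\le k,\ q(0)=1\big\},
\end{equation}
and let $q_k$ be a minimizer. In the theory of orthogonal polynomials, $\lambda_k$ is called the \emph{Christoffel function} of the law of $G$ at the origin \citep{nevai}.

\begin{theorem}[Exact approximation gap]\label{thm:main}
Let $L\ge1$ and $k=(3^L-1)/2$.
\begin{enumerate}
\item[(i)] Neither $\risk_\LTB(L)$ nor $\lambda_k$ depends on $\beta^*$, and
\[
\risk_\LSA(L)-\risk_\LTB(L)=\lambda_k\,\|\beta^*\|_H^2 .
\]
\item[(ii)] We have
\[
\binom{k+M\bar r/2}{k}^{-1}\le\lambda_k\le\binom{k+Mr/2}{k}^{-1}.
\]
Both bounds are equalities if $\sigma=0$. The lower bound is also an equality if $\Psi=0$.
\item[(iii)] The two infima in (i) are attained by almost surely unique predictors, and
\[
f^*_\LSA(E)=f^*_\LTB(E)-q_k(G)\,\beta^{*\top}x .
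\]
If $\sigma=0$, one can take $q_k(G)=\mathsf L_k^{(Mr/2)}\big(\tfrac12\tr(H^+X^\top X)\big)\big/\mathsf L_k^{(Mr/2)}(0)$.
\item[(iv)] For every $D$ and $h$, $\ \risk_\LSA(L,D,h)-\risk_\LTB(L,4D,3h)\ge\lambda_k\|\beta^*\|_H^2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The bounds in (ii) involve neither $\Psi$ nor the size of $\sigma$, and their ratio is at most $(1+1/r)^k$. For fixed $L$ the gap therefore has order
\[
B\,(Mr)^{-(3^L-1)/2},
\]
with constants depending only on $L$. At any fixed depth, the best LSA risk tends to infinity with $B$, while the best LTB risk does not change. Part (iv) shows that the separation also holds between small models of comparable size.

Part (iii) explains the gap. The two optimal predictors use the labels in the same way, apart from one term. The LTB model outputs the prior guess $\beta^{*\top}x$ directly. The LSA model can only output it multiplied by a statistic of the context, and the best such statistic is $1-q_k(G)$.

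\paragraph{The best constant for one layer.}
With few heads, the one-layer gap is larger than $\lambda_1B$.

\begin{theorem}[Sharp one-layer bound]\label{thm:one}
For every $D$ and $h$,
\[
\risk_\LSA(1,D,h)-\risk^*\ge\frac{2B}{M(h+1)+2}.
\]
In particular, the left side of \eqref{eq:zwb} is at least $B/(M+1)$. For every $M$ and $d$, no constant larger than $1/(M+1)$ is valid for all $(H,\Psi,\sigma,\beta^*)$.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

\paragraph{Comparison with the earlier bound.}
In its February 2024 version, Theorem~4.1 of \citet{zwb} states the maximum of the bound \eqref{eq:zwb} and a second term,
\[
\frac{(\tr(H\Psi)+\sigma^2)^2}{(M+1)^2\tr((H\Psi)^2)}\,B .
\]
The second term is not a valid lower bound in general. For $H=\Psi=I_d$ and $\sigma=0$ it equals $dB/(M+1)^2$, whereas the gap never exceeds $B$, by \eqref{eq:gd} below. Their proof derives this term only in a case where it is at most the first. The bounds obtained in that proof are all at most $B/(M+1)$, so they follow from Theorem~\ref{thm:one}.

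\section{The Depth Needed to Replace the MLP Component}\label{sec:depth}

The models that attain equality in Theorem~\ref{thm:main} are wide. We next show that a plain stack of single-head layers needs only a few more layers than the lower bound demands.

\begin{theorem}[Single-head stacks]\label{thm:narrow}
Let $L\ge2$, $D\ge\max\{d+1,4\}$ and $m=3^{L-2}$. If $m\le M/8$, then
\[
\risk_\LSA(L,D,1)\le\risk^*+2\Big(\frac{3m}{M}\Big)^mB .
\]
\end{theorem}

The first layer takes the GD step. The other layers rebuild $\beta^{*\top}x$ by inverting the empirical second moment of $\beta^{*\top}x_i$. Each of them triples the order of the error, although it has only one head.

\begin{corollary}[Cost in depth]\label{cor:depth}
Let $3\le d<M$, let $\epsilon>0$ satisfy $\epsilon\ge2(\risk^*-\sigma^2)$, and suppose that
\[
\nu:=\frac{\log(B/\epsilon)}{\log M}\in\Big[1,\frac{\sqrt M}{36}\Big].
\]
Fix any $D\ge d+1$ and $h\ge1$. The smallest depth $L^*$ with $\risk_\LSA(L^*,D,h)\le\sigma^2+\epsilon$ satisfies
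\[
\log_3\nu<L^*<\log_3\nu+5 .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:narrow}. One LTB reaches this risk for every $\beta^*$. In the stated range, its MLP is thus worth $\log_3\nu+O(1)$ layers of linear attention, whatever their width and number of heads.

\section{Benefits of the MLP Component for Non-Linear Attention}\label{sec:nonlinear}

\paragraph{One layer.}
Degree arguments do not apply to a non-linear $\phi$, but a scaling symmetry survives. If the examples are multiplied by $t$ and the query is divided by $t$, all attention scores stay the same. The output of an attention layer is then multiplied by $t$, while $\beta^{*\top}x$ is divided by $t$. This mismatch forces a gap.

\begin{theorem}[Arbitrary attention non-linearity]\label{thm:nonlinear}
For every measurable $\phi$ and every $D$ and $h$,
\[
\risk^\phi_\ATT(1,D,h)-\risk^\phi_\TF(1,D,2h)\ge\frac{2B}{M\min\{2h+1,\bar r\}+r+4}.
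\]
The same bound holds if the linear MLP is replaced by a ReLU MLP with two hidden units.
\end{theorem}

Appendix~\ref{app:nonlinear} gives the proof. No smoothness of $\phi$ and no bound on the weights is needed. In particular, the theorem covers a block with softmax attention and a ReLU MLP.

\paragraph{Softmax at every depth.}
Let $\sfmx(v)_j=e^{v_j}/\sum_{i}e^{v_i}$.

\begin{theorem}[Softmax gap]\label{thm:softmax}
Let $M\ge2$ and $\Delta(L)=\risk^\sfmx_\ATT(L)-\risk^\sfmx_\TF(L)$. Then
\[
\frac{2B}{M\bar r+r+4}\le\Delta(1)\le\frac{2B}{(M-1)r+2},\qquad\text{and}\qquad\Delta(L)=0\ \text{ for all }L\ge2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:softmax}. For noiseless labels the ratio of the two bounds tends to one as $M\to\infty$, and both are asymptotic to the gap $2B/(Mr+2)$ of linear attention. So neither depth alone nor softmax alone makes the linear MLP redundant, but the two together do.

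\section{Concluding Remarks}\label{sec:conclusion}
For linear attention, the benefit of the MLP is the squared norm of the shared signal times a Christoffel function. It is positive at every depth when $B>0$. For softmax attention with unrestricted size, it is positive only at depth one. Three questions remain.

\paragraph{Exact values in the remaining cases.}
When $\sigma$ and $\Psi$ are both non-zero, we bound $\lambda_k$ on both sides but have no closed form for it. We also do not know the exact gap between two deep models of the same small size.

\paragraph{Other architectural components.}
Our lower bounds use a fixed readout and a query that does not attend to itself. The models have no biases, positional encodings or normalization. A trainable linear readout, for example, would play the same role as the last MLP. The benefit of non-linear MLP layers at depth two or more is not determined here.

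\paragraph{Training.}
Our results concern approximation. The constructions for Theorems~\ref{thm:narrow} and~\ref{thm:softmax} use large weights, and we do not know whether gradient methods find them.

\appendix

\section{Notation and Variable Transformations}\label{app:notation}

We call coordinate $d+1$ the \emph{label coordinate}. A head with $P=e_cv^\top$ is said to write the \emph{value} $v^\top s_j$ to coordinate $c$, with \emph{score} $s_j^\top Qs_i$. Here $j\le M$ indexes the example that is read and $i$ the column that is updated. Since $P$ is arbitrary, one head can write different values to different coordinates, provided they share a score.

\begin{definition}[Reflection about the prior mean]
Put $\eta=\beta^{*\top}x$, $\tilde y=y-\eta$ and $\tilde y_i=y_i-\beta^{*\top}x_i$. Let $S$ be the linear involution $(x_i,y_i)\mapsto(x_i,2\beta^{*\top}x_i-y_i)$ of $\R^{d+1}$. It fixes $x_i$ and negates $\tilde y_i$. The \emph{even} and \emph{odd} parts of a predictor $f=f(Z,x)$ are
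\[
f^\pm(Z,x)=\tfrac12\big(f(Z,x)\pm f(SZ,x)\big).
\]
\end{definition}

Sign symmetries are a standard tool for centered priors \citep{ahn,mahankali}. We use the following version.

\begin{lemma}[Risk decomposition]\label{lem:split}
Every square-integrable predictor satisfies
\[
\risk(f)=\E(f^+-\eta)^2+\risk(\eta+f^-).
\]
\end{lemma}
\begin{proof}
Negating $\widetilde\beta-\beta^*$ and all noise variables preserves their joint law. Hence $(Z,x,\tilde y)\mapsto(SZ,x,-\tilde y)$ preserves the law of the data. In $f-y=(f^+-\eta)+(f^--\tilde y)$, this map fixes the first summand and negates the second. So the summands are orthogonal, and $\E(f^--\tilde y)^2=\risk(\eta+f^-)$.
\end{proof}

\begin{lemma}[Change of coordinates]\label{lem:coord}
Modify an attention-only model by using an injective linear embedding $J:\R^{d+1}\to\R^D$ in place of $\iota$, and a linear readout $u^\top s_{M+1}$. The resulting predictor is computed by a Transformer of the same size. If $J^\top u=e_{d+1}$, it is computed by an attention-only model of the same size.
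\end{lemma}
\begin{proof}
Choose an invertible $T$ with $T\iota=J$. In the coordinates $s'=T^{-1}s$, the embedding is $\iota$, the layers have the form \eqref{eq:layer} with weights $T^{-1}P_aT$ and $T^\top Q_aT$, and the readout is $T^\top u$. Let the last MLP have $u^\top T$ as row $d+1$, and let the other MLP layers be identities. This proves the first claim. If $J^\top u=e_{d+1}$, the range of $J$ is not contained in $u^\perp$, so these two subspaces span $\R^D$. The last $D-d-1$ columns of $T$ can then be chosen in $u^\perp$, which gives $T^\top u=e_{d+1}$.
\end{proof}

\paragraph{One-layer models.}
By \eqref{eq:layer}, a one-layer Transformer of any width computes a function
\begin{equation}\label{eq:onelayer}
f(Z,x)=\gamma^\top x+\sum_{a=1}^hv_a^\top Z\,\phi(Z^\top U_ax),\qquad \gamma\in\R^d,\ v_a\in\R^{d+1},\ U_a\in\R^{(d+1)\times d},
\end{equation}
and $\gamma=0$ for an attention-only model. Conversely, all such functions are realized at every width: the heads write to the label coordinate, and the MLP adds $\gamma^\top x$ to it.

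For linear attention, the sum in \eqref{eq:onelayer} is linear in $\sum_ix_ix_i^\top$, $\sum_ix_i\tilde y_i$ and $\sum_i\tilde y_i^2$. The middle statistic is odd and the other two are even. Thus, for some $\Gamma\in\R^{d\times d}$,
\[
f^-=g_\Gamma:=\frac1M\sum_{i=1}^M\tilde y_i\,x^\top\Gamma x_i .
\]
The function $g_\Gamma$ is a single-head LSA model. The function $\eta+g_\Gamma$ is a single-head LTB model, namely the GD step from $\beta^*$ of \citet{zwb}. Let $\Gamma^*$ minimize the non-negative quadratic $\Gamma\mapsto\risk(\eta+g_\Gamma)$. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:gd}
\risk^*=\risk(\eta+g_{\Gamma^*})=\min_\Gamma\risk(\eta+g_\Gamma),\qquad\risk(g_{\Gamma^*})=\risk^*+B .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\cP_k$ be the space of predictors $w(G)^\top x$, where $w$ is an $\R^d$-valued polynomial of degree at most $k$. Let $\cP_k^0$ be the subspace with $w(0)=0$. Both are finite-dimensional spaces of square-integrable functions.

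\begin{lemma}\label{lem:poly}
Let $k=(3^L-1)/2$. As $D$ and $h$ vary, the LTB models of depth $L$ form the set $\cP_k$, and the LSA models of depth $L$ form the set $\cP_k^0$.
\end{lemma}
\begin{proof}
Put $k_\ell=(3^\ell-1)/2$, so that $k_{\ell+1}=3k_\ell+1$. After $\ell$ layers the state matrix is $T_\ell(G)E$, where $T_0=\iota$ and
\[
T_{\ell+1}=W\Big(T_\ell+\sum_aP_aT_\ell\,G\,T_\ell^\top Q_aT_\ell\Big).
\]
By induction $T_\ell$ is a polynomial of degree at most $k_\ell$, so the output lies in $\cP_k$. Without MLP layers we have $T_\ell(0)=\iota$. The label coordinate of the query starts at zero, so the output then lies in $\cP_k^0$.

For the converse, say that a coordinate \emph{stores} $(p,a)$ if its entry in every column $i$ is $p(G)E_{ai}$. Suppose that all pairs $(p,a)$, with $p$ a monomial of degree at most $k_\ell$ and $a\le d+1$, are stored after $\ell$ layers. This holds for $\ell=0$. A monomial $p$ with $1\le\deg p\le3k_\ell+1$ factors as $G_{bc}\,p_1p_2p_3$, where each $p_j$ has degree at most $k_\ell$. The head with value $p_1E_{bj}$ and score $(p_2E_{cj})(p_3E_{ai})$ writes
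\[
\frac1M\sum_{j=1}^Mp_1E_{bj}\,p_2E_{cj}\,p_3E_{ai}=p(G)E_{ai}.
\]
In each of the first $L-1$ layers, use one such head and one unused coordinate for each new pair. In the last layer, scale these heads by the coefficients of $w$ and write them all to the label coordinate. The output is $(w(G)-w(0))^\top x$. The first $d$ coordinates are never changed, so a final MLP can add $w(0)^\top x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimum in \eqref{eq:lambda}, and the minima of $\risk$ over $\cP_k$ and $\cP_k^0$, are projections onto finite-dimensional affine subspaces of $L^2$. They are attained, and the minimizers are almost surely unique. The matrices $G$ and $SGS^\top$ have the same law. By convexity we may replace $q_k(G)$ by its average with $q_k(SGS^\top)$, so we assume that $q_k$ is even.

\medskip\noindent\textbf{Step 1: bound the error of the even part.}
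By scaling, every polynomial $p$ of degree at most $k$ satisfies $\E p(G)^2\ge\lambda_kp(0)^2$. Let $f=w(G)^\top x\in\cP_k^0$. Then $f^+=w^+(G)^\top x$, where $w^+(G)=\frac12(w(G)+w(SGS^\top))$ vanishes at $0$. Apply the inequality to each coordinate of $H^{1/2}(w^+-\beta^*)$. Since $x$ is independent of $G$,
\[
\E(f^+-\eta)^2=\E\|H^{1/2}(w^+(G)-\beta^*)\|^2\ge\lambda_k\|H^{1/2}\beta^*\|^2=\lambda_kB .
\]
Lemma~\ref{lem:split} now gives
\begin{equation}\label{eq:lower}
\risk(f)\ge\lambda_kB+\risk(\eta+f^-)\qquad\text{for all }f\in\cP_k^0.
\end{equation}
Since $\eta+f^-\in\cP_k$, Lemma~\ref{lem:poly} yields $\risk_\LSA(L)\ge\lambda_kB+\risk_\LTB(L)$.

\medskip\noindent\textbf{Step 2: attain the bound.}
Let $f$ minimize $\risk$ over $\cP_k$. By Lemma~\ref{lem:split}, $f=\eta+f^-$ almost surely. The coefficient of $f^-$ is $\frac12(w(G)-w(SGS^\top))$, which vanishes at $0$. Hence
\[
f^\circ:=(1-q_k(G))\,\eta+f^-\in\cP_k^0 .
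\]
The two summands are the even and odd parts of $f^\circ$. Therefore
\[
\risk(f^\circ)=\E[q_k(G)^2\eta^2]+\risk(f)=\lambda_kB+\risk_\LTB(L).
\]
This proves the identities in (i) and (iii).

\medskip\noindent\textbf{Step 3: remove the dependence on $\beta^*$.}
Let $\widetilde G$ be defined like $G$, with $\tilde y_i$ in place of $y_i$. The map $G\mapsto\widetilde G$ is linear and invertible, so $\cP_k$ and $\lambda_k$ can be defined with $\widetilde G$ instead. Also $\cP_k-\eta=\cP_k$, so
\[
\risk_\LTB(L)=\min_{\deg w\le k}\E\big(w(\widetilde G)^\top x-\tilde y\big)^2 .
\]
The law of $(\widetilde G,x,\tilde y)$ does not involve $\beta^*$. This completes (i).

\medskip\noindent\textbf{Step 4: evaluate $\lambda_k$.}
Given $\widetilde\beta$, write $Z=A\Xi$, where $A$ is fixed and $\Xi\in\R^{\bar r\times M}$ has independent standard Gaussian entries. If $q$ is admissible in \eqref{eq:lambda}, then $q(A\Xi\Xi^\top A^\top/M)$ is a polynomial in $\Xi$ of degree at most $2k$ that equals one at $\Xi=0$. Lemma~\ref{lem:gauss} gives $\E[q(G)^2\mid\widetilde\beta]\ge1/K(M\bar r,k)$. Averaging proves the lower bound in (ii).

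The statistic $V=\tr(H^+X^\top X)$ is linear in $G$ and has law $\chi^2_{Mr}$. Substituting $V$ for $\|g\|^2$ in the extremal polynomial of Lemma~\ref{lem:gauss} gives an admissible $q$ with $\E q(G)^2=1/K(Mr,k)$. This proves the upper bound. If $\sigma=0$ the bounds agree, so this $q$ is a minimizer, as claimed in (iii). If $\Psi=0$ and $\sigma>0$, use $V+\sigma^{-2}\sum_i\tilde y_i^2$ instead. It is linear in $G$ and has law $\chi^2_{M\bar r}$, so the lower bound is attained.

\medskip\noindent\textbf{Step 5: compare models of finite size.}
Let $f$ be an LSA model of size $(L,D,h)$. By \eqref{eq:lower}, it suffices to compute $\eta+f^-$ with an LTB model of size $(L,4D,3h)$. Let $\Pi$ set the label of a token to zero. Embed each column $z$ of $E$ injectively into four blocks as
\[
(\iota z,\ \iota Sz,\ \iota\Pi z,\ \iota\Pi z).
\]
In each layer use three copies of the heads of $f$. The first copy acts within block 1 and the second within block 2. The third takes its keys and values from block 2, takes its queries from block 3, and writes to block 3. Block 4 is never changed.

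The last column of block 1 yields $f(Z,x)$. In \eqref{eq:layer} the first $M$ columns do not depend on the last one, so block 2 holds the example states of $f$ on the input $(SZ,x)$. The last column of block 3 starts at $\iota(x^\top,0)^\top$ and attends to those states, so it yields $f(SZ,x)$. Block 4 yields $\eta$. Thus $\eta+f^-$ is a linear readout, and Lemma~\ref{lem:coord} proves (iv).
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
\textbf{Step 1: count eigenvalues.}
Let $f$ be a one-layer LSA model with $h$ heads, and condition on $\widetilde\beta$ and $x$. By \eqref{eq:onelayer},
\[
f^+=\frac1M\sum_{i=1}^M\frac{F(z_i)+F(Sz_i)}2,\qquad F(z)=\sum_{a=1}^h(v_a^\top z)(z^\top U_ax).
\]
The quadratic form $F(z)+F(Sz)$ vanishes when $Sz=z$ and $v_a^\top z=0$ for all $a$. These are $h+1$ linear equations. Write $z_i=\Sigma^{1/2}g_i$ with standard Gaussian $g_i\in\R^{d+1}$. Then $f^+=\frac1M\sum_ig_i^\top Ag_i$ for a symmetric matrix $A$ whose quadratic form vanishes on a subspace of codimension at most $h+1$.

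A subspace on which this form is definite meets that subspace only at $0$. So $A$ has at most $h+1$ positive and at most $h+1$ negative eigenvalues. Applying Cauchy--Schwarz to the eigenvalues with the sign of $\tr A$ gives $(\tr A)^2\le(h+1)\tr(A^2)$.

\medskip\noindent\textbf{Step 2: balance bias and variance.}
Conditionally, $f^+$ has mean $\mu=\tr A$ and variance $2\tr(A^2)/M\ge c\mu^2$, where $c=2/(M(h+1))$. Hence
\[
\E[(f^+-\eta)^2\mid\widetilde\beta,x]\ge(\mu-\eta)^2+c\mu^2\ge\frac{c\,\eta^2}{1+c}=\frac{2\eta^2}{M(h+1)+2}.
\]
Take expectations, and apply Lemma~\ref{lem:split} and \eqref{eq:gd}.

\medskip\noindent\textbf{Step 3: show sharpness for one head.}
Take $H=e_1e_1^\top$, $\Psi=\psi H$ with $\psi>0$, $\sigma=1$ and $\beta^*=be_1$. We may treat $x$, $x_i$ and $\Gamma$ as scalars. Then $\Gamma^*=\E[\tilde yg_1]/\E g_1^2=\psi/\E g_1^2$, where $g_1$ is $g_\Gamma$ at $\Gamma=1$. This number is positive and does not depend on $b$. Choose $b>0$ so small that $\alpha:=bM/(2M+2)\le\Gamma^*/2$. The quadratic form
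\[
\alpha(x_i^2+\tilde y_i^2)+\Gamma^*x_i\tilde y_i
\]
has non-negative discriminant, so it is a product of two real linear forms in $z_i$. Hence one head computes
\[
f=\frac{V}{2M+2}\,\eta+g_{\Gamma^*},\qquad V=\sum_{i=1}^M(x_i^2+\tilde y_i^2).
\]
By Lemma~\ref{lem:split}, $(\risk(f)-\risk^*)/B=\E(1-V/(2M+2))^2$, which does not depend on $b$. As $\psi\to0$, the first two moments of $V$ tend to those of $\chi^2_{2M}$. By \eqref{eq:chi}, the ratio tends to $1/(M+1)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:narrow} and Corollary~\ref{cor:depth}}\label{app:narrow}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
If $B=0$, use \eqref{eq:gd} and let the other layers have zero weights. Otherwise put $x_{M+1}=x$ and
\[
\xi_i=\beta^{*\top}x_i/\sqrt B,\qquad t=\frac1M\sum_{j=1}^M\xi_j^2 .
\]
Then $Mt$ has law $\chi^2_M$ and is independent of $x$.

\medskip\noindent\textbf{Step 1: take the GD step and free two coordinates.}
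Since $D-1\ge\max\{d,3\}$, there are linear forms $c_1,\dots,c_{D-2}$ that, together with $\xi$, span the linear forms on $\R^d$. For $\delta>0$, embed a token as its label followed by
\[
(\xi,\ \delta c_1,\ \delta c_2,\ c_3,\dots,c_{D-2}),
\]
and read out the label. Lemma~\ref{lem:coord} allows this in an LSA model. Call the two scaled coordinates \emph{registers}. The embedding is injective, so the first layer can write $g_{\Gamma^*}$ to the label of the query while changing only label coordinates.

The later layers will read only $\xi$ and the registers, with weights independent of $\delta$. The output is then a polynomial in $\delta$ and $E$. As $\delta\to0$, it converges in $L^2$ to the output obtained when both registers are zero after the first layer. Since we are bounding an infimum, we may assume that they are zero.

\medskip\noindent\textbf{Step 2: triple the order with one head.}
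Define polynomials in $t$ by $u_\ell=1-(1-t)^{3^\ell}$ and $p_\ell=u_\ell/t$. Then $u_0=t$ and $p_0=1$. From $1-u_{\ell+1}=(1-u_\ell)^3$ we obtain
\begin{equation}\label{eq:newton}
u_{\ell+1}=3u_\ell-t\,u_\ell\,p_\ell(3-u_\ell),\qquad p_{\ell+1}=3p_\ell-t\,p_\ell\,p_\ell(3-u_\ell).
\end{equation}
Suppose that $L\ge3$. For $0\le\ell\le L-3$, we arrange that after layer $\ell+2$ the registers of column $i$ hold
\[
3^{-\ell}u_\ell\,\xi_i\qquad\text{and}\qquad(3^{-\ell}p_\ell-1)\,\xi_i .
\]
For $\ell=0$, layer 2 writes the value $\xi_j$ with score $\xi_j\xi_i$ to the first register. Given the claim for $\ell$, the quantities $\xi_i$, $u_\ell\xi_i$ and $p_\ell\xi_i$ are fixed linear functions of the state. Use the score $(p_\ell\xi_j)(3\xi_i-u_\ell\xi_i)$, and write the values $-3^{-\ell-1}u_\ell\xi_j$ and $-3^{-\ell-1}p_\ell\xi_j$ to the two registers. This is one head, and \eqref{eq:newton} gives the claim for $\ell+1$.

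\medskip\noindent\textbf{Step 3: compute the output and its risk.}
In layer $L$, put $\ell=L-3$. Write the value $\sqrt B\,p_\ell\xi_j$ to the label, with score
\[
\xi_j(3\xi_i-3u_\ell\xi_i)+(u_\ell\xi_j)(u_\ell\xi_i).
\]
This adds $\sqrt B\,tp_\ell(3-3u_\ell+u_\ell^2)\xi_i=\sqrt B\,u_{L-2}\xi_i$. If $L=2$, layer 2 adds $\sqrt B\,u_0\xi_i$ to the label directly. In both cases the output is
\[
f=\big(1-(1-t)^m\big)\eta+g_{\Gamma^*}.
\]
By Lemma~\ref{lem:split} and \eqref{eq:gd}, $\risk(f)=\risk^*+B\,\E(1-t)^{2m}$. Lemma~\ref{lem:moment} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Every predictor has risk at least $\sigma^2$. Suppose that $\risk_\LSA(L,D,h)\le\sigma^2+\epsilon$. Theorem~\ref{thm:main} and $\bar r\le M$ give
\[
M^\nu=B/\epsilon\le K(M\bar r,k)\le(1+M^2/2)^k\le M^{2k}.
\]
Thus $\nu\le2k<3^L$, which is the lower bound.

For the upper bound, let $m$ be the smallest power of three with $m\ge4\nu$. The range of $\nu$ forces $M\ge36^2$, so $m<12\nu\le\sqrt M/3\le M/8$. Moreover,
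\[
2(3m/M)^mB\le2M^{-2\nu}B=2\epsilon M^{-\nu}\le\epsilon/2 .
\]
Since $D\ge4$ and $\risk^*\le\sigma^2+\epsilon/2$, Theorem~\ref{thm:narrow} shows that the depth $2+\log_3m<\log_3\nu+5$ suffices.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

\begin{proof}
Let $f$ be a one-layer attention-only model with $h$ heads and finite risk. The function $f(SZ,x)$ has the form \eqref{eq:onelayer} with parameters $S^\top v_a$ and $S^\top U_a$. So $\eta+f^-$ is a one-layer Transformer with $2h$ heads. Only one linear functional of its MLP is used, and two ReLU units compute it through $a=\max\{a,0\}-\max\{-a,0\}$. By Lemma~\ref{lem:split}, it remains to bound $\E(f^+-\eta)^2$ from below.

\medskip\noindent\textbf{Step 1: reduce the dimension.}
Write $x=\varrho H^{1/2}\omega$, where $\varrho\ge0$, $\varrho^2\sim\chi_r^2$, and $\omega$ is an independent uniform unit vector in the range of $H$. Condition on $\omega$ and $\widetilde\beta$ until the last step. Then $\eta=c\varrho$ for a constant $c$.

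Since $Sz_i=z_i-2\tilde y_ie_{d+1}$, the function $f^+$ depends on $z_i$ only through the $2h+1$ linear forms $v_a^\top z_i$, $z_i^\top U_aH^{1/2}\omega$ and $\tilde y_i$. These are a fixed linear image of a standard Gaussian vector of dimension $m\le\min\{2h+1,\bar r\}$. Collect those vectors in $\Xi\in\R^{m\times M}$, which is independent of $\varrho$, and let $n=mM$. Then $f^+=F(\Xi,\varrho)$ is a sum of terms $a^\top\Xi\,\phi(\varrho\,\Xi^\top b)$ with fixed vectors $a,b$. Consequently
\[
F(t\Xi,\varrho/t)=tF(\Xi,\varrho)\qquad\text{for all }t>0,
\]
and $\varrho F$ is invariant under this rescaling. For almost every $(\omega,\widetilde\beta)$, $F$ is square integrable.

\medskip\noindent\textbf{Step 2: derive an orthogonality relation.}
We argue as in the proof of the Cram\'er--Rao inequality. The law of $(t\Xi,\varrho/t)$ has density
\[
\ell_t=t^{r-n}\exp\Big(\frac{1-t^{-2}}2\|\Xi\|_F^2+\frac{1-t^2}2\varrho^2\Big)
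\]
with respect to the law of $(\Xi,\varrho)$. By invariance, $\E[\varrho F\ell_t]$ does not depend on $t$. For $|t-1|\le1/10$, the quantity $|\varrho\,\partial_t\ell_t|$ is at most a constant times
\[
\varrho\,(1+\|\Xi\|_F^2+\varrho^2)\exp\big((\|\Xi\|_F^2+\varrho^2)/10\big),
\]
which is square integrable. We may therefore differentiate under the expectation at $t=1$, and obtain
\[
\E[F\varrho Y]=0,\qquad Y:=\|\Xi\|_F^2-n-\varrho^2+r .
\]

\medskip\noindent\textbf{Step 3: apply Cauchy--Schwarz.}
Reweighting the law by $\varrho^2/r$ turns $\varrho^2$ into a $\chi^2_{r+2}$ variable, still independent of $\Xi$. Under the new law, $Y$ has mean $-2$ and variance $2n+2(r+2)$. Hence $\E[\varrho^2Y]=-2r$ and $\E[\varrho^2Y^2]=2r(n+r+4)$. It follows that $\E[(F-c\varrho)\varrho Y]=2cr$, and
\[
\E(F-c\varrho)^2\ge\frac{4c^2r^2}{2r(n+r+4)}=\frac{2c^2r}{n+r+4}.
\]
Here $c^2r$ is the conditional expectation of $\eta^2$. Use $n\le M\min\{2h+1,\bar r\}$, and average over $\omega$ and $\widetilde\beta$.
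\end{proof}

\section{Proof of Theorem~\ref{thm:softmax}}\label{app:softmax}

\begin{proof}
The lower bound on $\Delta(1)$ follows from Theorem~\ref{thm:nonlinear}. Every softmax model is bounded by a constant times $\|E\|_F$, so it is square integrable. For $\zeta\in\R^M$, put $R_\zeta=\max_j\zeta_j-\min_j\zeta_j$ and
\[
\rho_\zeta(c)=\zeta^\top\sfmx(c\zeta)-\zeta^\top\sfmx(-c\zeta).
\]
If $\zeta_j$ is a fixed linear function of $s_j$, and $c$ is a fixed linear function of the updated state $s_i$, then two heads compute $\rho_\zeta(c)$. The derivative of $c\mapsto\zeta^\top\sfmx(c\zeta)$ is the variance of the entries of $\zeta$ under the weights $\sfmx(c\zeta)$. Writing $\bar\zeta$ for their average, we get
\begin{equation}\label{eq:rho}
|\rho_\zeta(c)|\le\min\{R_\zeta,\,2|c|R_\zeta^2\},\qquad\rho_\zeta'(0)=\frac2M\sum_j(\zeta_j-\bar\zeta)^2,\qquad\lim_{c\to\pm\infty}\rho_\zeta(c)=\pm R_\zeta .
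\end{equation}

\medskip\noindent\textbf{Step 1: bound $\Delta(1)$ from above.}
Let $f$ be a one-layer Transformer. The term $\gamma^\top x$ in \eqref{eq:onelayer} is even, so $f^-$ is an attention-only model. Choose $b_1,\dots,b_r\in\R^d$ orthonormal for the inner product given by $H$. The variables $\zeta^a_j=b_a^\top x_j$ are independent standard Gaussians. Let $n=(M-1)r$. By \eqref{eq:rho} and dominated convergence, as $\delta\to0$,
\[
f^-+\frac{M}{n+2}\sum_{a=1}^r\frac{\rho_{\zeta^a}(\delta\eta)}{2\delta}\ \longrightarrow\ f^-+\frac{V\eta}{n+2}\quad\text{in }L^2,\qquad V=\sum_{a,j}(\zeta_j^a-\bar\zeta^a)^2\sim\chi^2_n .
\]
The left side is a one-layer attention-only model, and $V\eta$ is even. By Lemma~\ref{lem:split} and \eqref{eq:chi}, the limit has risk
\[
\frac{2B}{n+2}+\risk(\eta+f^-)\le\frac{2B}{n+2}+\risk(f).
\]
Take the infimum over $f$.

\medskip\noindent\textbf{Step 2: copy a linear function of the query with two layers.}
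Fix $\gamma\in\R^d$. We approximate $\xi=\gamma^\top x$ in $L^2$, writing only to two unused coordinates. If $\|\gamma\|_H=0$, then $\xi=0$ almost surely and there is nothing to do. Otherwise put $\zeta_j=\gamma^\top x_j$. Since $M\ge2$, $R=R_\zeta$ is positive almost surely, and $v=|\xi|/R$ has no atoms.

Let $\kappa>0$, $N\ge1$ and $\delta=N^{-1/2}$. In the query column, layer 1 writes $\rho_\zeta(\kappa\xi)$ to the first unused coordinate. Layer 2 writes
\[
A_{\kappa,N}=\frac\delta2\sum_{a=-N}^N\rho_\zeta\Big(\kappa\big(\xi-a\delta\,\rho_\zeta(\kappa\xi)\big)\Big)
\]
to the second. As $\kappa\to\infty$, the inner bracket tends to $R\sign(\xi)(v-a\delta)$, which is non-zero almost surely. By \eqref{eq:rho} and dominated convergence, $A_{\kappa,N}$ tends in $L^2$ to
\[
A_N=\frac{\delta R}2\sign(\xi)\sum_{a=-N}^N\sign(v-a\delta)=R\sign(\xi)\,\delta\Big(\frac12+\min\{N,\lfloor v/\delta\rfloor\}\Big).
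\]
The factor $\delta(\frac12+\min\{N,\lfloor v/\delta\rfloor\})$ is within $\delta/2$ of $\min\{v,N\delta\}$. Therefore
\[
|A_N-\xi|\le\frac{R}{2\sqrt N}+\max\{|\xi|-\sqrt N R,\ 0\}.
\]
The right side tends to zero in $L^2$ as $N\to\infty$, again by dominated convergence.

\medskip\noindent\textbf{Step 3: remove all MLP layers.}
Let $f$ be a Transformer of size $(L,D,h)$ with $L\ge2$. Let $o_i^\ell$ be the sum of its head outputs in layer $\ell$ and column $i$. The MLP layers are linear, so the state after block $\ell$ is a fixed linear function of column $i$ of $E$ and of $o_i^1,\dots,o_i^\ell$. An attention-only network of width $d+1+LD$ can thus keep $E$ unchanged and write each $o_i^\ell$ to its own block of coordinates. Moreover,
\[
f=\gamma^\top x+\sum_{\ell=1}^Lu_\ell^\top o_{M+1}^\ell
\]
for fixed vectors $\gamma$ and $u_\ell$.

Run Step 2 in parallel on two more coordinates. Read out the sum of $A_{\kappa,N}$, the terms $u_\ell^\top o^\ell_{M+1}$, and the label coordinate, which is zero in the query column. This readout satisfies the condition of Lemma~\ref{lem:coord}. So $f-\gamma^\top x+A_{\kappa,N}$ is an attention-only model of depth $L$. By Step 2, such models approach $f$ in $L^2$, and $\Delta(L)\le0$. Identity MLP layers give $\Delta(L)\ge0$.
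\end{proof}

\section{Technical Lemmas}

Both lemmas are classical, and we include proofs for completeness.

\begin{lemma}[Gaussian Christoffel function at the origin]\label{lem:gauss}
Let $g\sim\cN(0,I_n)$. Every polynomial $p$ on $\R^n$ of degree at most $2k$ with $p(0)=1$ satisfies $\E p(g)^2\ge1/K(n,k)$. Equality holds for $p(g)=\mathsf L_k^{(n/2)}(\|g\|^2/2)/\mathsf L_k^{(n/2)}(0)$. In particular, for $k=1$ and $V\sim\chi_n^2$,
\begin{equation}\label{eq:chi}
\E\Big(1-\frac V{n+2}\Big)^2=\frac2{n+2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf h_j$ be the orthonormal Hermite polynomials in one variable. They satisfy $\mathsf h_{2j+1}(0)=0$ and $\mathsf h_{2j}(0)^2=4^{-j}\binom{2j}j$, so $\sum_j\mathsf h_{2j}(0)^2u^j=(1-u)^{-1/2}$. Their products $\mathsf h_\alpha$ with $|\alpha|\le2k$ form an orthonormal basis of the polynomials of degree at most $2k$. Hence
\[
\Phi(g)=\sum_{|\alpha|\le2k}\mathsf h_\alpha(0)\,\mathsf h_\alpha(g)
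\]
is the unique such polynomial with $\E[\Phi p]=p(0)$ for every $p$ of degree at most $2k$. The number $\E\Phi^2=\Phi(0)=\sum_{|\alpha|\le2k}\mathsf h_\alpha(0)^2$ is the coefficient of $u^k$ in $(1-u)^{-n/2-1}$, which is $K(n,k)$. Cauchy--Schwarz gives the inequality, with equality for $p=\Phi/\Phi(0)$.

By uniqueness, $\Phi$ is invariant under orthogonal maps. It is therefore a polynomial of degree at most $k$ in $u=\|g\|^2/2$, whose density is proportional to $u^{n/2-1}e^{-u}$. The relations $\E[\Phi u^{j+1}]=0$ for $0\le j<k$ show that $\Phi$ is a multiple of $\mathsf L_k^{(n/2)}(u)$. Finally, $\mathsf L_1^{(n/2)}(u)$ is proportional to $1+n/2-u$, which gives \eqref{eq:chi}.
\end{proof}

\begin{lemma}[Chi-square moments]\label{lem:moment}
If $Mt\sim\chi^2_M$ and $m$ is an integer with $1\le m\le M/8$, then $\E(1-t)^{2m}\le2(3m/M)^m$.
\end{lemma}
\begin{proof}
For $g\sim\cN(0,1)$ and $|a|\le1/4$,
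\[
\log\E e^{a(g^2-1)}=\sum_{j\ge2}\frac{(2a)^j}{2j}\le\frac{a^2}{1-2|a|}\le2a^2 .
\]
Thus $\E e^{b|t-1|}\le2e^{2b^2/M}$ for $0<b\le M/4$. Use $|u|^{2m}\le(2m/(eb))^{2m}e^{b|u|}$ with $b=\sqrt{mM/2}\le M/4$. This gives $\E(1-t)^{2m}\le2(8m/(eM))^m$, and $8/e<3$.
\end{proof}

\end{document}
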